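\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\crps}{CRPS}
\newcommand{\re}{\mathit{re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\E\big[\mathcal{E}_{\lambda_\eps}(\hat\Gamma_\eps)\big]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sharp excess risk bounds for distributional regression\\ with reject option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
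A probabilistic forecaster that may abstain on a fixed fraction of the cases should do so where the entropy of the Continuous Ranked Probability Score (CRPS) is largest. Dombry and Zaoui bounded the excess risk of the plug-in version of this rule by the CRPS divergence of the estimator, its entropy error, and a calibration term of order $N^{-1/2}$, where $N$ is the number of unlabeled observations. We prove a stronger inequality under weaker assumptions. Its calibration term is exact, and is $O(1/N)$ for almost every rejection rate. We then eliminate the entropy error. The plug-in rule can fail for forecasts of arbitrarily small divergence, but a trimmed entropy has an excess risk controlled by the divergence alone, with exponents that no post-processing method can improve. Finally, we determine the minimax rates when the conditional distribution is $h$-H\"older in Wasserstein distance, up to a logarithmic factor in two boundary cases. If $d\geq3$ and the entropy has a density, a multiscale estimator attains $n^{-h/d}$ for almost every rejection rate, where the previous bound was $n^{-h/(2h+d)}+N^{-1/2}$. Nearest neighbors are polynomially suboptimal.
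\end{abstract}

\section{Introduction}

Many decisions require a forecast of the whole distribution of a response $Y\in\R$ given covariates $X\in\R^d$. Such forecasts are usually assessed with the Continuous Ranked Probability Score (CRPS, \citealp{MW76,GR07}), and much of their theory is expressed through the associated divergence. \citet{Pic23} obtained minimax rates under H\"older regularity for the square root of this divergence, and \citet{KTG26} extended them to multivariate scores. Further risk bounds are due to \citet{DZ24} and \citet{MMC25}. Rates for the Wasserstein loss were established by \citet{DMP24} and \citet{PMK26}.

When a poor forecast is expensive, it can be better to issue none. This idea goes back to \citet{Chow70}. The version with a prescribed rejection rate $\eps$ was studied by \citet{DH20} in classification and by \citet{ZDH20} in regression. The latter obtain fast rates for nearest neighbors under margin, strong density and light tail conditions, with a calibration term $N^{-1/2}$. \citet{CDH21} gave a minimax analysis of the related problem of set-valued classification.

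The reject option was brought to distributional regression by \citet{DZ25}. Their rule estimates the conditional distribution $F_x^*$ by $\hat F_{n,x}$ from $n$ labeled observations. It rejects when the entropy of $\hat F_{n,x}$, perturbed by a noise of size $u$, exceeds a quantile computed from $N$ unlabeled observations. If the true entropy has a continuous distribution and is bounded by $M$, their Theorem~1 states that the excess risk satisfies
\begin{equation}\label{eq:DZ}
\exc\leq 2\,\E\big[\Div(\hat F_{n,X},F_X^*)\big]+\E\big|\ent(\hat F_{n,X})-\ent(F_X^*)\big|+\frac{MC}{\sqrt N}+u.
\end{equation}
For $k$-nearest neighbors (KNN) under $h$-H\"older regularity in Wasserstein distance, they deduce the rate $n^{-h/(2h+\max(d,2))}+N^{-1/2}$. To our knowledge these are the best guarantees available for this problem. They come without lower bounds. Moreover, the entropy error in \eqref{eq:DZ} is not controlled by the divergence, which is the quantity that CRPS minimization makes small.

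\medskip\noindent\textbf{Contributions.} We improve \eqref{eq:DZ} and its consequences as follows.
\begin{enumerate}
\item We prove an inequality that implies \eqref{eq:DZ} with smaller constants and needs neither continuity nor boundedness of the entropy (Theorem~\ref{thm:main}). An entropy error is charged only when it is comparable to the distance to the threshold. The calibration term is $O(1/N)$ for almost every $\eps$, and also on average over $\eps$.
\item We show that a small divergence does not make the plug-in rule consistent, and we repair the rule by trimming the entropy. For any estimator with divergence at most $D$, a tail exponent $\gamma$ and a margin exponent $\alpha$, the new rule has excess risk at most of order
\[
D^{\frac{\gamma(1+\alpha)}{1+\gamma(1+\alpha)}}+N^{-1/2}.
\]
If the entropy has a bounded density, the average over $\eps$ is at most of order $D^{2\gamma/(1+\gamma)}+N^{-1}$. Both bounds are optimal among all post-processing methods (Theorems~\ref{thm:transfer} and~\ref{thm:transferlow}).
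\item In the H\"older model of \citet{DZ25}, with margin exponent $\alpha\geq0$, we show that the minimax excess risk has order
\[
n^{-\frac hd}+n^{-\frac{2h}{2h+d}}+n^{-\frac{(1+\alpha)h}{(2+\alpha)h+d}}+(n+N)^{-1/2},
\]
up to a factor $\log^2n$ when $d=2h$ (Theorems~\ref{thm:rates} and~\ref{thm:rateslow}). No rule based on KNN forecasts does better than $n^{-h/(h+d)}$ in the worst case.
\end{enumerate}

\noindent\textbf{Outline of the paper.} Section~\ref{sec:framework} describes the problem and the procedures. Section~\ref{sec:guarantees} contains the general inequality, the bounds in terms of the divergence, and the rates of convergence. All proofs are in the supplementary material.

\medskip\noindent\textbf{Notations.} Distributions on $\R$ are identified with their distribution functions, and $\mathcal P_1(\R)$ is the set of those with a finite first moment. We write $\delta_y$ for a Dirac mass, $\|\cdot\|_p$ for the norm of $L^p(\R)$, and $W_1(H,F)=\|H-F\|_1$ for the Wasserstein distance. The quantile function of $G$ is $G^{-1}(v)=\inf\{t:G(t)\geq v\}$, and $a_+=\max(a,0)$. Constants $c,C>0$ may change from line to line and never depend on $n$, $N$, $k$ or $D$.

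\section{General framework}\label{sec:framework}

We recall the CRPS in Section~\ref{sec:crps} and the setting of \citet{DZ25} in Section~\ref{sec:fixed}. Section~\ref{sec:procedure} defines the procedures. Throughout, $(X,Y)\sim\mathrm P$, and $F_x^*\in\mathcal P_1(\R)$ is the distribution of $Y$ given $X=x$.

\subsection{The Continuous Ranked Probability Score}\label{sec:crps}

The score of a forecast $H$ at an outcome $y$ is $\crps(H,y)=\int(H(z)-\one_{\{y\leq z\}})^2dz$. Its mean under $Y\sim F$ equals $\ent(F)+\Div(H,F)$, where
\[
\ent(F)=\int F(z)(1-F(z))\,dz,\qquad \Div(H,F)=\|H-F\|_2^2 .
\]
We write $e(x)=\ent(F_x^*)$ and denote by $G$ the distribution function of $e(X)$. Our only standing assumption is $\E[e(X)]<\infty$, which says that the ideal forecast has a finite mean score.

\subsection{Fixed rejection rate}\label{sec:fixed}

A predictor with reject option is a possibly randomized map $\Gamma$ that returns, at each $x$, either a distribution or the symbol $\re$. Its rejection rate is $r(\Gamma)=\Pb(\Gamma(X)=\re)$ and its risk is
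\[
\mathcal R_\lambda(\Gamma)=\E\big[\crps(\Gamma(X),Y)\one_{\{\Gamma(X)\neq\re\}}\big]+\lambda\, r(\Gamma).
\]
For $\eps\in(0,1)$, let $\lambda_\eps=G^{-1}(1-\eps)$. Let $\Gamma_\eps^*$ return $F_x^*$ if $e(x)\leq\lambda_\eps$ and reject otherwise. When $G$ is continuous, this rule has the smallest mean score on accepted cases among all predictors with rejection rate at most $\eps$ \citep[Proposition~3]{DZ25}. For any $G$, conditioning on $X$ shows that the excess risk is
\begin{equation}\label{eq:excess}
\mathcal E_{\lambda_\eps}(\Gamma):=\mathcal R_{\lambda_\eps}(\Gamma)-\mathcal R_{\lambda_\eps}(\Gamma^*_\eps)=\E\big[\mathcal L(\Gamma(X);F_X^*,\lambda_\eps)\big],
\end{equation}
where $\mathcal L(\re;F,\lambda)=(\lambda-\ent(F))_+$ and $\mathcal L(H;F,\lambda)=\Div(H,F)+(\ent(F)-\lambda)_+$.

We also study the average of the excess risk over $\eps$. It assesses all rejection rates together, in the spirit of the risk--coverage curve \citep{EW10}.

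\subsection{Data-driven procedure}\label{sec:procedure}

Let $\zeta,\zeta_1,\dots,\zeta_N$ be uniform on $[0,1]$, independent of each other and of everything else. From a labeled sample $\mathcal D_n$ we build an estimator $\hat F_{n,x}\in\mathcal P_1(\R)$ and a real-valued rejection score $s(x,\zeta)$. Given an independent unlabeled sample $X_{n+1},\dots,X_{n+N}$, put $S=s(X,\zeta)$ and $S_i=s(X_{n+i},\zeta_i)$. With $\preceq$ the lexicographic order, the \emph{$\eps$-predictor with score $s$} is
\[
\hat\Gamma_\eps(X)=\begin{cases}\hat F_{n,X}&\text{if }\ \frac1N\sum_{i=1}^N\one_{\{(S_i,\zeta_i)\preceq(S,\zeta)\}}\leq1-\eps,\\ \re&\text{otherwise.}\end{cases}
\]
The rule of \citet{DZ25} is the case $s(x,\zeta)=\ent(\hat F_{n,x})+u\zeta$. We may take $u=0$, since the lexicographic order already breaks ties.

We introduce two further scores. For $\eta>0$, $M>0$ and $\gamma\in[0,1]$, the \emph{trimmed entropy} and the \emph{penalized trimmed entropy} are
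\[
\ent_\eta(H)=\int\big(H(z)(1-H(z))-\eta\big)_+dz,\qquad
\ent^{M,\gamma}(H)=\inf_{\eta>0}\big\{\ent_\eta(H)+M(2\eta)^\gamma\big\}.
\]
The first ignores tails of mass less than $\eta$. The second chooses the amount of trimming separately for each forecast.

\section{Statistical guarantees}\label{sec:guarantees}

We start with the rejection rate. Its distribution follows from the classical argument for tolerance limits \citep{Wilks41}.

\begin{proposition}\label{prop:beta}
Let $j=\lfloor N(1-\eps)\rfloor$. For any score, $U_\eps=1-r(\hat\Gamma_\eps)$ has the $\mathrm{Beta}(j+1,N-j)$ distribution. In particular, $\E[(r(\hat\Gamma_\eps)-\eps)^2]\leq1/(2N)$.
\end{proposition}

\subsection{General excess risk bound}\label{sec:general}

Define the \emph{calibration cost}
\[
b_N(\eps)=\E[\Phi_\eps(U_\eps)],\qquad \Phi_\eps(v)=\int_{1-\eps}^v\big(G^{-1}(z)-\lambda_\eps\big)dz\geq0 .
\]
It depends only on $N$, $\eps$ and $G$.

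\begin{theorem}\label{thm:main}
For every estimator, every score, every $\eps\in(0,1)$ and every $\theta\in[0,1)$,
\begin{align*}
\exc\leq{}&\E\big[\Div(\hat F_{n,X},F_X^*)\one_{\{\hat\Gamma_\eps(X)\neq\re\}}\big]\\
&+\frac1{1-\theta}\,\E\Big[\big(|S-e(X)|-\theta|e(X)-\lambda_\eps|\big)_+\Big]+\frac{1+\theta}{1-\theta}\,b_N(\eps).
\end{align*}
Equality holds when $S=e(X)$ and $\theta=0$.
\end{theorem}

Thus $b_N(\eps)$ is exactly what calibration costs when the entropy is known. It is typically much smaller than $N^{-1/2}$.

\begin{proposition}\label{prop:calib}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $\eps$, $b_N(\eps)\to0$. If $e\leq M$, then $b_N(\eps)\leq M/\sqrt{2N}$.
\item If $G^{-1}$ is differentiable at $1-\eps$, which holds for almost every $\eps$, then
\[
N\,b_N(\eps)\longrightarrow\tfrac12\,\eps(1-\eps)\,(G^{-1})'(1-\eps).
\]
\item For every $N\geq1$,
\[
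\frac{\ent(G)}{2(N+1)}\leq\int_0^1b_N(\eps)\,d\eps\leq\frac{\ent(G)}{N+1}.
\]
\end{enumerate}
\end{proposition}

To exploit $\theta>0$ we use one of the following two conditions. The first is a margin condition in the sense of \citet{MT99}. It is void for $\alpha=0$ and $K\geq1$.

\begin{assumption}\label{ass:margin}
There are $K>0$ and $\alpha\geq0$ such that $\Pb(|e(X)-\lambda_\eps|\leq t)\leq Kt^\alpha$ for all $t>0$.
\end{assumption}

\begin{assumption}\label{ass:density}
The variable $e(X)$ has a density bounded by $K$.
\end{assumption}

\begin{cor}\label{cor:main}
Suppose that $\E[\Div(\hat F_{n,X},F_X^*)]\leq D$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $e\leq M$, the rule of \citet{DZ25} satisfies
\[
\exc\leq D+\E\big|\ent(\hat F_{n,X})-e(X)\big|+\frac M{\sqrt{2N}}+\frac u2 .
\]
\item Under Assumption~\ref{ass:margin}, if $|S-e(X)|\leq t+Z$ for a constant $t>0$ and a random variable $Z\geq0$, then
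\[
\exc\leq D+K(2t)^{1+\alpha}+2\,\E[Z]+3b_N(\eps).
\]
\item Under Assumption~\ref{ass:density}, for any score not depending on $\eps$,
\[
\int_0^1\exc\,d\eps\leq D+4K\,\E\big[(S-e(X))^2\big]+\frac{3\ent(G)}{N+1}.
\]
\end{enumerate}
\end{cor}

Part (i) contains \eqref{eq:DZ}. Part (iii) applies to the same rule. On average over $\eps$, it replaces both the entropy error and the term $N^{-1/2}$ by their squares.

\subsection{Consistency and optimal bounds from the divergence alone}\label{sec:transfer}

Moving a mass $p$ to a distance $1/p$ changes the entropy by a constant, at a divergence of order $p$. For this reason the entropy term cannot be deleted from \eqref{eq:DZ}.

\begin{proposition}\label{prop:failure}
Suppose that $G$ is continuous and $e\leq M$. For every $D>0$ there is a forecast $x\mapsto H_x\in\mathcal P_1(\R)$ with $\sup_x\Div(H_x,F_x^*)\leq D$ such that the $\eps$-predictor with score $\ent(H_x)$ satisfies
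\[
\liminf_{N\to\infty}\exc\geq\int_0^{1-\eps}\big(G^{-1}(v+\eps)-G^{-1}(v)\big)dv>0 .
\]
\end{proposition}

The right-hand side does not depend on $D$. Trimming removes this defect. The amount of entropy it discards is
\[
T(F,\eta)=\ent(F)-\ent_\eta(F)=\int\min\{F(z)(1-F(z)),\eta\}\,dz .
\]

\begin{cor}\label{cor:consistency}
If $\E[\Div(\hat F_{n,X},F_X^*)]\leq D$, the $\eps$-predictor with score $\ent_\eta(\hat F_{n,x})$ satisfies
\[
\exc\leq D+\frac D{4\eta}+\E\big[T(F_X^*,2\eta)\big]+b_N(\eps).
\]
For every $\mathrm P$, this bound tends to zero as $\eta\to0$, $D/\eta\to0$ and $N\to\infty$.
\end{cor}

Rates follow from a condition on the tails of the true distribution. None is imposed on the estimator.

\begin{assumption}\label{ass:tail}
There are $M>0$ and $\gamma\in[0,1]$ such that $T(F_x^*,\eta)\leq M\eta^\gamma$ for all $\eta>0$ and almost every $x$ under the law of $X$.
\end{assumption}

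The case $\gamma=0$ is boundedness of the entropy, and bounded responses give $\gamma=1$. By Markov's inequality, bounded conditional central moments of order $p>1$ give $\gamma=1-1/p$. Taking $\eta=1$ shows that $e(X)\leq M$ in all cases.

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{ass:tail} hold, let $\E[\Div(\hat F_{n,X},F_X^*)]\leq D$ with $D\in(0,1]$, and use the score $\ent^{M,\gamma}(\hat F_{n,x})$. Put $\kappa=\gamma(1+\alpha)$. Under Assumption~\ref{ass:margin} and Assumption~\ref{ass:density} respectively,
\[
\exc\leq C\,D^{\frac\kappa{1+\kappa}}+3b_N(\eps),\qquad
\int_0^1\exc\,d\eps\leq C\Big(D^{\frac{2\gamma}{1+\gamma}}+\frac1N\Big),
\]
where $C$ depends only on $M$, $K$ and $\alpha$.
\end{theorem}

This rule does not use $D$, $\alpha$ or $K$. It converts any divergence bound, in any dimension, into a guarantee with reject option. For bounded responses the averaged excess risk is $O(D+1/N)$.

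To discuss optimality, call \emph{post-processing method} any rule that builds $\hat\Gamma_\eps$ from a given forecast $x\mapsto H_x$ and $N$ independent observations from $\mathrm P$. Such a method may use the labels of these observations, may modify the forecast, and may know all the parameters.

\begin{theorem}\label{thm:transferlow}
Fix $M>0$, $\gamma\in[0,1]$, $\alpha\geq0$ and $\eps\in(0,1)$, and let $K$ be large enough in terms of $M$ and $\alpha$. There is $c>0$ such that, for all $D\in(0,1]$, all $N\geq1$ and every post-processing method,
\[
\sup\ \exc\geq c\Big(D^{\frac\kappa{1+\kappa}}+\frac1{\sqrt N}\Big),\qquad
\sup\int_0^1\exc\,d\eps\geq c\Big(D^{\frac{2\gamma}{1+\gamma}}+\frac1N\Big).
\]
The suprema are over pairs $(\mathrm P,H)$ such that $\E[\Div(H_X,F_X^*)]\leq D$, $G$ is continuous and Assumption~\ref{ass:tail} holds, together with Assumption~\ref{ass:margin} in the first case and Assumption~\ref{ass:density} in the second.
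\end{theorem}

Since $b_N(\eps)\leq M/\sqrt{2N}$, the two theorems match up to constants, jointly in $D$ and $N$. The case $\gamma=0$ shows that a bounded entropy alone allows no uniform rate in terms of $D$.

\subsection{Minimax rates of convergence}\label{sec:rates}

We now consider the model of \citet[Assumption~3]{DZ25}, with covariates rescaled to the unit cube. The law of $X$ need not have a density.

\begin{assumption}\label{ass:holder}
There are a compact set $\mathcal X\subset[0,1]^d$ with $\Pb(X\in\mathcal X)=1$ and constants $L,M>0$, $h\in(0,1]$ such that, for all $x,x'\in\mathcal X$,
\[
W_1(F_x^*,F_{x'}^*)\leq L\|x-x'\|^h,\qquad\int\sqrt{F_x^*(z)(1-F_x^*(z))}\,dz\leq M .
\]
\end{assumption}

Let $n\geq2$ and $N\geq0$. We use the first $\lceil n/2\rceil$ labeled observations for estimation. The other covariates join the unlabeled sample, whose size becomes $N'=N+\lfloor n/2\rfloor$.

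Let $Q_j(x)$ be the cell containing $x$ in the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, and put $r_j=L(\sqrt d\,2^{-j})^h$. For a cube $Q$, let $n_Q$ be the number of estimation points in $Q$, and let $\hat F_Q$ be the empirical distribution function of their responses. For $Q$ of level $j\geq1$ with parent $Q^+$, set $\hat\Delta_Q=0$ if $n_Q=0$, and otherwise
\[
\hat\Delta_Q=\mathop{\rm argmin}_{\|f\|_1\leq r_{j-1}}\big\|\hat F_Q-\hat F_{Q^+}-f\big\|_2 .
\]
This is a soft thresholding of the step function $\hat F_Q-\hat F_{Q^+}$. With $J=\lceil d^{-1}\log_2n\rceil$, put
\[
\tilde F_x=\hat F_{[0,1]^d}+\sum_{j=1}^J\hat\Delta_{Q_j(x)} .
\]
The \emph{multiscale estimator} $\hat F_{n,x}$ is the $L^2$ projection of $\tilde F_x$ onto the nondecreasing $[0,1]$-valued functions. It is a distribution supported on the observed responses. The score is $\ent(\hat F_{Q_m(x)})$ for a level $m$ given below, and $0$ if this cube is empty. Finally, let
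\[
v_n=n^{-\frac hd}+n^{-\frac{2h}{2h+d}},\qquad \ell_n=\begin{cases}\log^2n&\text{if }d=2h,\\1&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass:holder}, the multiscale estimator satisfies $\E[\Div(\hat F_{n,X},F_X^*)]\leq Cv_n\ell_n$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item under Assumption~\ref{ass:margin}, with $m=\lceil(\log_2n)/((2+\alpha)h+d)\rceil$,
\[
\exc\leq C\Big(v_n\ell_n+n^{-\frac{(1+\alpha)h}{(2+\alpha)h+d}}\Big)+3b_{N'}(\eps),\qquad b_{N'}(\eps)\leq\frac C{\sqrt{n+N}};
\]
\item under Assumption~\ref{ass:density}, with $m=\lceil(\log_2n)/(2h+d)\rceil$, we have $\int_0^1\exc\,d\eps\leq Cv_n\ell_n$.
\end{enumerate}
The constant $C$ depends only on $d,h,L,M,\alpha$ and $K$.
\end{theorem}

Taking $\alpha=0$ gives $n^{-h/(2h+d)}$ in every dimension, without unlabeled data. If the entropy has a density, bounded or not, the rate is polynomially faster for almost every $\eps$.

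\begin{cor}\label{cor:ae}
Let Assumption~\ref{ass:holder} hold, let $G$ be absolutely continuous, and take $m=\lceil(\log_2n)/(3h+d)\rceil$. For almost every $\eps$, uniformly in $N\geq0$,
\[
\exc=O\big(n^{-\frac hd}+n^{-\frac{2h}{3h+d}}\big),
\]
with a constant depending on $\mathrm P$ and $\eps$. For $d\geq3$ this is $O(n^{-h/d})$.
\end{cor}

\begin{theorem}\label{thm:rateslow}
Fix $d,h,L,M,\alpha$ and $\eps$, and let $K$ be large enough. There is $c>0$ such that every method based on $n\geq2$ labeled and $N\geq0$ unlabeled observations satisfies
\[
\sup_{\mathrm P}\exc\geq c\Big(v_n+n^{-\frac{(1+\alpha)h}{(2+\alpha)h+d}}+\frac1{\sqrt{n+N}}\Big),\qquad
\sup_{\mathrm P}\int_0^1\exc\,d\eps\geq c\,v_n .
\]
The suprema are over distributions with continuous $G$ that satisfy Assumption~\ref{ass:holder}, together with Assumption~\ref{ass:margin} in the first case and Assumption~\ref{ass:density} in the second.

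If the method returns the KNN forecast whenever it does not reject, with a deterministic $k\in\{1,\dots,n\}$ and distance ties broken without using the responses, then both suprema are at least $c\,n^{-h/(h+d)}$.
\end{theorem}

For example, take $h=1$, $d=3$ and $\alpha=1$. The bound of \citet{DZ25} is $n^{-1/5}+N^{-1/2}$, no KNN rule is uniformly faster than $n^{-1/4}$, and the minimax rate is $n^{-1/3}$.

The term $n^{-h/d}$ is absent from the rates of \citet{Pic23} and \citet{KTG26}. It appears here because regularity is measured in $L^1$ while the loss is quadratic. The same mismatch makes thresholding better than linear smoothing over Besov and bounded variation classes \citep{DJ98,SWT16}, and this analogy motivated our estimator. The exponent involving $\alpha$ is the one found by \citet{AT07} for classification under their mild density assumption. A square-root obstruction due to the unknown law of $X$ was exhibited by \citet{CDH21} for set-valued classification.

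\section{Conclusion and perspectives}

We have sharpened each term of the excess risk bound for distributional regression with reject option. We have also shown that, after trimming, the divergence of the estimator controls the excess risk at an optimal rate, and we have identified the minimax rates of the Wasserstein--H\"older model. Two questions remain. For $(d,h)=(1,1/2)$ and $(2,1)$, a factor $\log^2n$ separates Theorems~\ref{thm:rates} and~\ref{thm:rateslow}, although at fixed $\eps$ it matters only if $\alpha\geq2$. In addition, our procedures use $(M,\gamma)$ or $(L,h,\alpha)$, and we have not studied adaptation to these parameters.

\newpage
\appendix
\section*{Supplementary material}

After three lemmas, we prove the upper bounds and then the minimax lower bounds.

\section{Technical lemmas}

The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$. Hence, as in \citet[Lemma~3]{DZ25},
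\begin{equation}\label{eq:W1}
|\ent(H)-\ent(F)|\leq W_1(H,F),\qquad\Div(H,F)\leq W_1(H,F).
\end{equation}

\begin{lemma}\label{lem:trim}
For $H,F\in\mathcal P_1(\R)$ and $\eta>0$,
\begin{equation}\label{eq:trim}
-T(F,2\eta)-\frac{\Div(H,F)}{4\eta}\leq\ent_\eta(H)-\ent(F)\leq\frac{\Div(H,F)}{4\eta}.
\end{equation}
If $T(F,\eta)\leq M\eta^\gamma$ for all $\eta>0$, then for all $\eta>0$,
\begin{equation}\label{eq:pen}
|\ent^{M,\gamma}(H)-\ent(F)|\leq M(2\eta)^\gamma+\frac{\Div(H,F)}{4\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=H(1-H)$, $b=F(1-F)$ and $f=|H-F|$, so that $|a-b|\leq f$. Pointwise,
\[
(a-\eta)_+\leq b+(f-\eta)_+,\qquad(b-2\eta)_+\leq(a-\eta)_++(f-\eta)_+,\qquad(f-\eta)_+\leq\frac{f^2}{4\eta}.
\]
Integration gives \eqref{eq:trim}, and with it the upper bound on $\ent^{M,\gamma}(H)-\ent(F)$. For the lower bound, let $\eta'>0$. If $\eta'\geq\eta$, then \eqref{eq:trim} at $\eta'$ gives
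\[
\ent_{\eta'}(H)+M(2\eta')^\gamma\geq\ent(F)-\frac{\Div(H,F)}{4\eta}.
\]
If $\eta'<\eta$, then
\[
\ent_{\eta'}(H)\geq\ent_\eta(H)\geq\ent(F)-M(2\eta)^\gamma-\frac{\Div(H,F)}{4\eta}.
\]
Taking the infimum over $\eta'$ proves \eqref{eq:pen}.
\end{proof}

\begin{lemma}\label{lem:emp}
Let $\hat F$ be the empirical distribution function of $k\geq1$ independent draws from a distribution $F$ with variance $\varsigma^2<\infty$. Then
\[
\E\|\hat F-F\|_2^2=\frac{\ent(F)}k,\qquad\E\|\hat F-F\|_\infty\leq\frac2{\sqrt k},\qquad\E\big[(\ent(\hat F)-\ent(F))^2\big]\leq\frac{\varsigma^2+\ent(F)^2}k .
\]
\end{lemma}

\begin{proof}
The first identity is the integrated binomial variance. The second bound follows by integrating the inequality $\Pb(\|\hat F-F\|_\infty>t)\leq2\exp(-2kt^2)$ of \citet{Massart90}. For the third, $\E[\ent(\hat F)]=(1-1/k)\ent(F)$. By \eqref{eq:W1}, replacing a draw $y$ by $y'$ changes $\ent(\hat F)$ by at most $|y-y'|/k$. The Efron--Stein inequality therefore bounds its variance by $\varsigma^2/k$.
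\end{proof}

\begin{lemma}\label{lem:sep}
Let $a$ be a distribution or the symbol $\re$, and let $t\geq0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\ent(F)\leq\lambda-t$ and $\ent(F')\geq\lambda'+t$, then $\mathcal L(a;F,\lambda)+\mathcal L(a;F',\lambda')\geq t$.
\item If $\ent(F),\ent(F')\leq\lambda-1$, then $\mathcal L(a;F,\lambda)+\mathcal L(a;F',\lambda)\geq\min\{2,\Div(F,F')/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the first loss is at least $t$ if $a=\re$, and the second is at least $t$ otherwise. In (ii), the sum is at least $2$ if $a=\re$. Otherwise it equals $\|a-F\|_2^2+\|a-F'\|_2^2\geq\|F-F'\|_2^2/2$.
\end{proof}

\section{Proofs of Section~\ref{sec:guarantees}: guarantees for the procedures}

Throughout this section, $\tau=1-\eps$ and $U=U_\eps$.

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Condition on $\mathcal D_n$. Let $\Psi(p)=\Pb((S,\zeta)\preceq p)$ for $p\in\R^2$, and let $V_i=\Psi(S_i,\zeta_i)$. The law of $(S,\zeta)$ has no atom. Thus $\E[V_i^l]$ is the probability that a given one of $l+1$ independent copies is the largest, which is $1/(l+1)$. So the $V_i$ are independent and uniform on $[0,1]$.

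The predictor accepts exactly when $(S,\zeta)$ strictly precedes the $(j+1)$-th smallest pair $(S_i,\zeta_i)$. Since $\Psi$ is nondecreasing, $U$ is the order statistic $V_{(j+1)}$, which has the stated law. Its variance is at most $1/(4N)$, and its mean $(j+1)/(N+1)$ is within $1/(N+1)$ of $\tau$. We conclude with $(N+1)^2\geq4N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in \citet{DH20} and \citet{DZ25}, we compare two acceptance regions of equal probability. Here we do so at the realized probability $U$ rather than at $\tau$.

Condition on both samples and on $\zeta_1,\dots,\zeta_N$, and write $\E'$ for the expectation over $(X,\zeta)$. Let $A$ be the acceptance event, which has probability $U$. If $s_0$ is the $(j+1)$-th smallest of the $S_i$, then $S\leq s_0$ on $A$ and $S\geq s_0$ outside $A$.

\textbf{Step 1.} The variable $V=(1-\zeta)G(e(X)-)+\zeta G(e(X))$ is uniform on $[0,1]$, and $e(X)=G^{-1}(V)$ almost surely \citep{Rus09}. Put $A_v=\{V\leq v\}$ and $\psi=e(X)-\lambda_\eps$. Then $\psi\leq0$ on $A_\tau$ and $\psi\geq0$ outside $A_\tau$. By \eqref{eq:excess}, the excess risk equals $\E'[\Div(\hat F_{n,X},F_X^*)\one_A]+R$, where
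\[
R=\E'[\psi(\one_A-\one_{A_\tau})]=\E'[|\psi|\one_{A\triangle A_\tau}].
\]
In the same way, $\Phi_\eps(U)=\E'[\psi(\one_{A_U}-\one_{A_\tau})]=\E'[|\psi|\one_{A_U\triangle A_\tau}]$. Since $A$ and $A_U$ have the same probability,
\begin{equation}\label{eq:exact}
R-\Phi_\eps(U)=\E'[e(X)(\one_A-\one_{A_U})]=\E'[(e(X)-s_0)(\one_A-\one_{A_U})].
\end{equation}

\textbf{Step 2.} We have $(S-s_0)(\one_A-\one_{A_U})\leq0$ pointwise. Let $g=(|S-e(X)|-\theta|\psi|)_+$, so that $|S-e(X)|\leq g+\theta|\psi|$. Then
\[
R-\Phi_\eps(U)\leq\E'\big[|S-e(X)|\one_{A\triangle A_U}\big]\leq\E'[g]+\theta\,\E'[|\psi|\one_{A\triangle A_U}]\leq\E'[g]+\theta\big(R+\Phi_\eps(U)\big).
\]
The last step uses $A\triangle A_U\subset(A\triangle A_\tau)\cup(A_\tau\triangle A_U)$. Since $R\leq\E|\psi|<\infty$, we obtain $(1-\theta)R\leq\E'[g]+(1+\theta)\Phi_\eps(U)$. Taking expectations proves the inequality. If $S=e(X)$, then $V=\Psi(S,\zeta)$, so $A=A_U$ almost surely and $R=\Phi_\eps(U)$.
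\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calib}]
(i) Since $G^{-1}$ is integrable, $\Phi_\eps$ is continuous on $[0,1]$. It vanishes at $\tau$, and $U\to\tau$ in probability, so $b_N(\eps)\to0$. If $e\leq M$, then $\Phi_\eps(U)\leq M|U-\tau|$ and Proposition~\ref{prop:beta} applies.

(ii) Put $a=(G^{-1})'(\tau)$. Then $\Phi_\eps(v)=\frac a2(v-\tau)^2+o((v-\tau)^2)$, and $\Phi_\eps$ is bounded. So for each $t>0$ there is $C_t$ such that
\[
\big|\Phi_\eps(v)-\tfrac a2(v-\tau)^2\big|\leq t(v-\tau)^2+C_t(v-\tau)^4,\qquad v\in[0,1].
\]
The Beta distribution satisfies $N\E[(U-\tau)^2]\to\tau(1-\tau)$ and $\E[(U-\tau)^4]=O(N^{-2})$. Let $N\to\infty$ and then $t\to0$. Differentiability holds almost everywhere because $G^{-1}$ is monotone.

(iii) The computation amounts to finding the mean of the uniform Vervaat process \citep{Ver72}. From $G^{-1}(z)=\int_0^\infty\one_{\{z>G(y)\}}dy$ we get $\Phi_\eps(v)=\int_0^\infty\beta(v,\tau,G(y))\,dy$, where
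\[
\beta(v,\tau,p)=\int_\tau^v(\one_{\{\tau\leq p\}}-\one_{\{z\leq p\}})\,dz=(v-\tau)\one_{\{\tau\leq p\}}-\min(v,p)+\min(\tau,p)\geq0 .
\]
If $\tau$ is drawn uniformly, then $U=V_{(\lfloor N\tau\rfloor+1)}$ is uniform as well, so the last two terms cancel on average. Let $\vartheta$ be the fractional part of $Np$. Then
\[
\int_0^1\E[\beta(U,\tau,p)]\,d\tau=\int_0^p\Big(\frac{\lfloor N\tau\rfloor+1}{N+1}-\tau\Big)d\tau=\frac{p(1-p)+\vartheta(1-\vartheta)/N}{2(N+1)}.
\]
For $Z\sim\mathrm{Bin}(N,p)$, the inequality $\E[(Z-\lfloor Np\rfloor)(Z-\lfloor Np\rfloor-1)]\geq0$ reads $\vartheta(1-\vartheta)\leq Np(1-p)$. Set $p=G(y)$ and integrate over $y$ by Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), take $\theta=0$ and use Proposition~\ref{prop:calib}(i). For (ii), take $\theta=1/2$ and note that $(t+Z-|\psi|/2)_+\leq t\one_{\{|\psi|\leq2t\}}+Z$. For (iii), take $\theta=1/2$ again. When $\eps$ is uniform, $\lambda_\eps$ has law $G$. Hence, for $a\geq0$ and $y\in\R$,
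\[
\int_0^1\big(a-|y-\lambda_\eps|/2\big)_+d\eps\leq K\int_\R(a-|t|/2)_+dt=2Ka^2 .
\]
Apply this with $a=|S-e(X)|$ and $y=e(X)$, and use Proposition~\ref{prop:calib}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $p\in(0,1)$ and $H_x=(1-p)F_x^*+p\delta_{y_x}$. Direct computation gives
\[
\ent(H_x)=(1-p)e(x)+p(1-p)\crps(F_x^*,y_x),\qquad\Div(H_x,F_x^*)=p^2\crps(F_x^*,y_x).
\]
The map $y\mapsto\crps(F_x^*,y)$ is continuous, tends to infinity with $|y|$, and has minimum at most $e(x)\leq M$. We can therefore take for $y_x$ the largest solution of
\[
p(1-p)\crps(F_x^*,y)=3M-(2-p)e(x).
\]
Then $\Div(H_x,F_x^*)\leq3Mp/(1-p)\leq D$ for small $p$, and $\ent(H_x)=3M-e(x)$. The rule thus accepts the fraction $U$ of the covariates with the \emph{largest} true entropy. By \eqref{eq:exact}, its excess risk is at least $\int_{1-U}^1G^{-1}-\int_0^UG^{-1}$. This is a bounded continuous function of $U$, and $U\to1-\eps$ in probability. The limit is positive because $G^{-1}$ is strictly increasing.
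\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
Combine Theorem~\ref{thm:main} for $\theta=0$ with \eqref{eq:trim}. Since $\E[e(X)]<\infty$, dominated convergence gives $\E[T(F_X^*,2\eta)]\to0$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $\hat D=\Div(\hat F_{n,X},F_X^*)$. By \eqref{eq:pen}, Corollary~\ref{cor:main}(ii) applies for every $\eta>0$ with $t=M(2\eta)^\gamma$ and $Z=\hat D/(4\eta)$. It gives
\[
\exc\leq D+K(4M)^{1+\alpha}\eta^\kappa+\frac D{2\eta}+3b_N(\eps).
\]
The first bound follows with $\eta=D^{1/(1+\kappa)}$.

For the second, apply \eqref{eq:pen} with $\eta=\hat D^{1/(1+\gamma)}$, letting $\eta\to0$ if $\hat D=0$. This yields $|S-e(X)|\leq(2M+1)\hat D^{\gamma/(1+\gamma)}$, with the convention $0^0=1$. Since $2\gamma/(1+\gamma)\leq1$, Jensen's inequality gives $\E[(S-e(X))^2]\leq(2M+1)^2D^{2\gamma/(1+\gamma)}$. Conclude with Corollary~\ref{cor:main}(iii) and $\ent(G)\leq M/4$.
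\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\mu$ be the law of $X$. We only consider cubes with $\mu(Q)>0$, and write $F_Q$ for the law of $Y$ given $X\in Q$. For $Q$ of level $j$, this is a mixture of the $F_x^*$ with $x\in Q\cap\mathcal X$. Hence
\begin{equation}\label{eq:bias}
W_1(F_Q,F_x^*)\leq r_j\quad\text{for }x\in Q\cap\mathcal X,\qquad\|F_Q-F_{Q^+}\|_1\leq r_{j-1}\quad\text{if }j\geq1 .
\end{equation}
Assumption~\ref{ass:holder} gives $e\leq M$ on $\mathcal X$, so $\ent(F_Q)\leq M+r_0$.

Apply Minkowski's inequality to $Y-\E[Y|X=x]=\int(F_x^*(z)-\one_{\{Y\leq z\}})dz$. It shows that $F_x^*$ has variance at most $M^2$. The conditional means differ by at most $r_0$, so $F_Q$ has variance at most $M^2+r_0^2$.

Given $n_Q$, the responses in $Q$ are independent draws from $F_Q$, and Lemma~\ref{lem:emp} applies to them. Since $n_Q$ is binomial,
\begin{equation}\label{eq:bin}
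\Pb(n_Q=0)+\E\Big[\frac{\one_{\{n_Q\geq1\}}}{n_Q}\Big]\leq\E\Big[\frac2{1+n_Q}\Big]\leq\frac4{n\mu(Q)}.
\end{equation}

\textbf{Step 1: one level.} Let $Q$ have level $j\geq1$ and put $\Delta_Q=F_Q-F_{Q^+}$. When $n_Q\geq1$, let $\xi=(\hat F_Q-F_Q)-(\hat F_{Q^+}-F_{Q^+})$. Then $\hat\Delta_Q$ is the projection of $\Delta_Q+\xi$ onto a closed convex set which, by \eqref{eq:bias}, contains $\Delta_Q$. Therefore $\|\hat\Delta_Q-\Delta_Q\|_2^2\leq\langle\xi,\hat\Delta_Q-\Delta_Q\rangle$. The Cauchy--Schwarz and H\"older inequalities give
\[
\|\hat\Delta_Q-\Delta_Q\|_2^2\leq\min\big\{\|\xi\|_2^2,\ 2r_{j-1}\|\xi\|_\infty\big\}.
\]
When $n_Q=0$, the left-hand side is $\|\Delta_Q\|_2^2\leq r_{j-1}$. Using Lemma~\ref{lem:emp}, \eqref{eq:bin}, Jensen's inequality and $\mu(Q^+)\geq\mu(Q)$, we get
\[
\E\|\hat\Delta_Q-\Delta_Q\|_2^2\leq C\min\Big\{\frac1{n\mu(Q)},\ \frac{2^{-jh}}{\sqrt{n\mu(Q)}}\Big\}.
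\]
There are at most $2^{jd}$ cubes of level $j$, so $\sum_Q\sqrt{\mu(Q)}\leq2^{jd/2}$. Consequently
\[
a_j:=\E\|\hat\Delta_{Q_j(X)}-\Delta_{Q_j(X)}\|_2^2\leq C\min\Big\{\frac{2^{jd}}n,\ \frac{2^{j(d/2-h)}}{\sqrt n}\Big\}.
\]

\textbf{Step 2: the divergence.} The final projection does not increase the $L^2$ distance to $F_x^*$. We have $F_{Q_J(x)}=F_{[0,1]^d}+\sum_{j=1}^J\Delta_{Q_j(x)}$, and $\Div(F_{Q_J(x)},F_x^*)\leq r_J\leq Cn^{-h/d}$ by \eqref{eq:W1} and \eqref{eq:bias}. The triangle inequality gives
\[
\E[\Div(\hat F_{n,X},F_X^*)]^{1/2}\leq Cn^{-1/2}+\sum_{j=1}^J\sqrt{a_j}+\sqrt{r_J}.
\]
If $d>2h$, the second bound on $a_j$ grows geometrically and is of order $n^{-h/d}$ at $j=J$. If $d<2h$, the first bound grows and the second decays, both geometrically, and they cross at the value $n^{-2h/(2h+d)}$. If $d=2h$, the sum is at most $CJn^{-1/4}$. In all cases the expected divergence is at most $Cv_n\ell_n$.

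\textbf{Step 3: the score.} Put $\Xi=S-\ent(F_{Q_m(X)})$. On an empty cube $|\Xi|\leq M+r_0$. Lemma~\ref{lem:emp} and \eqref{eq:bin}, summed over the cubes of level $m$, give $\E[\Xi^2]\leq C2^{md}/n$. By \eqref{eq:W1} and \eqref{eq:bias},
\[
|S-e(X)|\leq r_m+|\Xi|\leq2r_m+\frac{\Xi^2}{4r_m}.
\]
Corollary~\ref{cor:main}(ii) now yields
\[
\exc\leq C\Big(v_n\ell_n+2^{-mh(1+\alpha)}+\frac{2^{m(d+h)}}n\Big)+3b_{N'}(\eps).
\]
Part (i) follows from the choice of $m$, Proposition~\ref{prop:calib}(i) and $N'\geq(n+N)/3$. Corollary~\ref{cor:main}(iii) bounds the averaged excess risk by $C(v_n\ell_n+2^{-2mh}+2^{md}/n+1/n)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
The set where $G$ has no finite derivative is Lebesgue-null, hence null for the law $G$. So $G$ is differentiable at $\lambda_\eps$ for almost every $\eps$. For such $\eps$, Assumption~\ref{ass:margin} holds with $\alpha=1$ and some finite $K$. By Proposition~\ref{prop:calib}(ii), we also have $b_{N'}(\eps)=O(1/n)$ for almost every $\eps$. Apply Theorem~\ref{thm:rates}(i). When $d=2h$, the term $v_n\ell_n$ is absorbed by $n^{-2h/(3h+d)}=n^{-2/5}$.
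\end{proof}

\section{Proofs of Section~\ref{sec:guarantees}: minimax lower bounds}

We use the methods of Le Cam and Assouad \citep[Chapter~2]{Tsy09}. The two theorems share one construction.

\medskip\noindent\textbf{Scaling.} Multiply the responses and the forecasts by $a\in(0,1]$. This multiplies the divergence, the excess risk, $L$ and $M$ by $a$. It multiplies $K$ by $a^{-\alpha}$ in Assumption~\ref{ass:margin} and by $a^{-1}$ in Assumption~\ref{ass:density}. Mapping $[-2,8]^d$ onto $[0,1]^d$ only changes $L$ by a constant factor. Both operations commute with KNN. It is therefore enough to build examples on $[-2,8]^d$ that satisfy the assumptions with \emph{some} constants independent of $n,N,k,D$ and $\eps$. In every example $G$ is continuous.

\medskip\noindent\textbf{A segment.} On $\Sigma=[1,8]\times\{0\}^{d-1}$ we always set $F_x^*=\frac12(\delta_0+\delta_{4x_1})$, so that $e(x)=x_1$. For $b\in[2,8]$, let $\nu_b$ be the law on $\Sigma$ of the point with first coordinate $b-\zeta^{1/\max(\alpha,1)}$. Under $\nu_b$ we have $e\in[b-1,b]$, and $\nu_b(|e-b|\leq t)\leq t^\alpha$ for all $t>0$.

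\medskip\noindent\textbf{A grid.} Let $q\geq1$ be an integer and $\rho=1/q$. Divide $[-2,-1]^d$ into $q^d$ cubes of side $\rho$, with centers $z_i$. For $\sigma\in\{-1,1\}^{q^d}$, put
\[
B_i=\{x:\|x-z_i\|_\infty\leq\rho/4,\ |x_1-z_{i,1}|\geq\rho/8\},\qquad\chi_\sigma(x)=\sigma_i\frac{x_1-z_{i,1}}\rho\quad(x\in B_i).
\]
Let $\mu_B$ be the uniform law on $B=\bigcup_iB_i$. Conditionally on each $B_i$, the variable $\chi_\sigma$ is uniform on $[-\frac14,-\frac18]\cup[\frac18,\frac14]$, whatever $\sigma$ is. Distinct sets $B_i$ are at distance at least $\rho/2$, so $\varphi_\sigma=\rho^h\chi_\sigma$ is $h$-H\"older on $B$ with constant $1$.

Let $w_0=\min(\eps,1-\eps)/2$. Unless stated otherwise, the law of $X$ is
\[
\mu=w\mu_B+w'\nu_3+w''\nu_5,\qquad0<w\leq w_0,
\]
where $w',w''>0$ are chosen so that the total mass is one and $\Pb(e(X)\leq3)=1-\eps$. In each family below, the law of $e$ under $\mu_B$ does not depend on $\sigma$. Hence neither does $\mu$, and $\lambda_\eps=3$. The segment contributes at most $t^\alpha$ to $\Pb(|e(X)-3|\leq t)$.

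\medskip\noindent\textbf{The testing argument.} Suppose that two laws of the data are at total variation distance at most $1/2$. By Pinsker's inequality, this holds if their Kullback--Leibler divergence is at most $1/2$. If $f,f'\geq0$ are functions of the data with $f+f'\geq t$, then their expectations under the respective laws sum to at least $t/2$.

Now consider a family indexed by $\sigma$ in which any two neighboring vectors give such a pair of laws. Suppose that for each $i$ in a set $I$ and each $x\in B_i$, the losses of any action under $\sigma_i=1$ and $\sigma_i=-1$ sum to at least $t$. Pairing the vectors that differ in coordinate $i$ and integrating over $B_i$ gives
\begin{equation}\label{eq:assouad}
2^{-q^d}\sum_\sigma\E_\sigma\big[\mathcal E_{\lambda_\eps}(\hat\Gamma_\eps)\big]\geq\frac t4\sum_{i\in I}\mu(B_i).
\end{equation}
Each lower bound is a sum of finitely many terms, so we may treat the terms separately.

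\begin{proof}[Proof of Theorem~\ref{thm:transferlow}]
\textbf{Step 1: the terms in $D$.} Let $\eta\in(0,1/2]$, $\omega=\eta^\gamma(1-\eta)$, $c_i\in[2,3]$ and $a_i=4(c_i-\omega)$. For $|y|\leq1/4$, let
\[
F_{i,y}=\tfrac12\delta_0+(\tfrac12-\eta)\delta_{a_i}+\eta\,\delta_{a_i+(1+y)\eta^{\gamma-1}}.
\]
Then $\ent(F_{i,y})=c_i+\omega y$ and $\Div(F_{i,0},F_{i,y})=|y|\eta^{1+\gamma}$. For every $t>0$,
\[
T(F_{i,y},t)\leq12\min(\tfrac14,t)+\tfrac54\eta^{\gamma-1}\min(\eta,t)\leq14\,t^\gamma .
\]
On $B_i$ set $F_x^*=F_{i,\chi_\sigma(x)}$ and $H_x=F_{i,0}$. On $\Sigma$ set $H_x=F_x^*$. Assumption~\ref{ass:tail} holds with $M=32$, and $H$ does not depend on $\sigma$. Choose $q^d\geq\max(2N,32/\omega)$. The sample meets a given $B_i$ with probability at most $1/2$, which is the required total variation bound.

\emph{Fixed $\eps$.} Take $c_i=3$, $w=w_0\omega^\alpha$ and $\eta=\frac12D^{1/(1+\kappa)}$. The mean divergence is at most $w\eta^{1+\gamma}\leq\eta^{1+\kappa}\leq D$. On $B$ we have $e-3=\omega\chi_\sigma$, so $|e-3|\geq\omega/8$. Thus $B$ contributes at most $(8t)^\alpha$ to $\Pb(|e(X)-3|\leq t)$, and Assumption~\ref{ass:margin} holds. Lemma~\ref{lem:sep}(i) and \eqref{eq:assouad} give the lower bound $w\omega/32\geq cD^{\kappa/(1+\kappa)}$.

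\emph{Average over $\eps$.} Take $\mu=\mu_B$, $c_i=2+i/q^d$ for $1\leq i\leq q^d$, and $\eta=\frac12D^{1/(1+\gamma)}$. The mean divergence is at most $D$. The law of $e(X)$ does not depend on $\sigma$, and its density is at most
\[
\frac4{\omega q^d}\Big(\frac{\omega q^d}2+1\Big)\leq3 .
\]
At least a quarter of the $c_i$ lie in $[9/4,11/4]$, so the set of $\eps$ with $\lambda_\eps\in[2,3]$ has measure at least $1/4$. For such $\eps$, the set $I=\{i:|c_i-\lambda_\eps|\leq\omega/16\}$ has at least $\omega q^d/16-1\geq\omega q^d/32$ elements. On $B_i$ with $i\in I$, Lemma~\ref{lem:sep}(i) applies with $t=\omega/16$. Integrating \eqref{eq:assouad} over $\eps$ gives the lower bound $c\omega^2\geq cD^{2\gamma/(1+\gamma)}$.

\textbf{Step 2: the terms in $N$.} We use two laws of $X$ on $\Sigma$, with $H=F^*$ under both.

\emph{Fixed $\eps$.} Let $\xi=w_0/(4\sqrt N)$. Mix $(\nu_2,\nu_4,\nu_6,\nu_8)$ with the weights
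\[
(1-\eps,\ \xi,\ \xi,\ \eps-2\xi)\qquad\text{or}\qquad(1-\eps-2\xi,\ \xi,\ \xi,\ \eps).
\]
The thresholds are $2$ and $6$ respectively, and Assumption~\ref{ass:margin} holds with $K=1$ in both cases. The $\chi^2$ divergence for one observation is at most $8\xi^2/w_0$, so the Kullback--Leibler divergence between the samples is at most $1/2$. The component $\nu_4$ has mass $\xi$ under both laws, and on it Lemma~\ref{lem:sep}(i) applies with $t=1$. The two expected excess risks therefore sum to at least $\xi/2$.

\emph{Average over $\eps$.} Let $\xi=1/(4\sqrt N)$. Under the first law, $x_1$ is uniform on $[1,2]$. Under the second, it has density $1-\xi$ on $[1,3/2]$ and $1+\xi$ on $(3/2,2]$. The Kullback--Leibler divergence between the samples is at most $N\xi^2\leq1/2$. For $1-\eps\in[1/8,1/4]$, the thresholds are $2-\eps$ and $1+(1-\eps)/(1-\xi)$, which differ by at least $\xi/8$. On the middle third of the interval between them, both densities are at least $3/4$, and Lemma~\ref{lem:sep}(i) applies with $t=\xi/24$. The two expected excess risks sum to at least $c\xi^2$. Integrating over these $\eps$ gives $c/N$.
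\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rateslow}]
The term $(n+N)^{-1/2}$ follows from Step~2 of the previous proof, applied with $n+N$ labeled observations. Indeed, the two distributions used there satisfy Assumption~\ref{ass:holder} after scaling.

In the three families below, each $F_x^*$ has two atoms in $[-1,32]$. Their positions and weights are $h$-H\"older on $B$ and on $\Sigma$, uniformly in $q$ and $\sigma$, and these two sets are at distance at least $2$. So the inequalities of Assumption~\ref{ass:holder} hold on $B\cup\Sigma$ with fixed constants. The law of the unlabeled sample does not depend on $\sigma$.

\textbf{Step 1: the term $n^{-h/d}$.} Take $w=w_0$ and, on $B$,
\[
F_x^*=\tfrac12\big(\delta_{\varphi_\sigma(x)}+\delta_{\varphi_\sigma(x)+4|x_1|}\big).
\]
Then $e(x)=|x_1|\leq\lambda_\eps-1$ on $B$, so Assumption~\ref{ass:margin} holds. For $x\in B_i$, changing $\sigma_i$ changes $F_x^*$ by $1/2$ on a set of length $4|\varphi_\sigma(x)|\geq\rho^h/2$. The divergence between the two versions is thus at least $\rho^h/8$. With $q=\lceil(2n)^{1/d}\rceil$, the labeled sample meets $B_i$ with probability at most $1/2$. Lemma~\ref{lem:sep}(ii) and \eqref{eq:assouad} give the lower bound $c\rho^h\geq cn^{-h/d}$.

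\textbf{Step 2: the term $n^{-2h/(2h+d)}$.} Take $w=w_0$ and, on $B$,
\[
F_x^*=(1-p)\delta_0+p\,\delta_a,\qquad p=\tfrac12+\varphi_\sigma(x),\qquad a=\frac{|x_1|}{1/4-\varphi_\sigma(x)^2}.
\]
The atom $a$ does not depend on $\sigma$, and again $e(x)=|x_1|$. Changing $\sigma_i$ produces a divergence $4a\varphi_\sigma(x)^2\geq\rho^{2h}/4$ on $B_i$. The Kullback--Leibler divergence between Bernoulli laws with parameters $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. For neighboring $\sigma$, that of the samples is therefore at most $2n\rho^{2h+d}$. This is at most $1/2$ for $q=\lceil(4n)^{1/(2h+d)}\rceil$. Lemma~\ref{lem:sep}(ii) and \eqref{eq:assouad} give the lower bound $c\rho^{2h}$.

\textbf{Step 3: the margin term.} Here we adapt the construction of \citet{AT07}. Take $w=w_0\rho^{\alpha h}$ and, on $B$,
\[
F_x^*=(1-p)\delta_0+p\,\delta_{16},\qquad p=\tfrac14+\tfrac12\varphi_\sigma(x)\in[\tfrac18,\tfrac38].
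\]
Then $e(x)-3=8\varphi_\sigma(x)(3/4-p)$ has the sign of $\varphi_\sigma(x)$ and modulus at least $\rho^h/4$. Thus $B$ contributes at most $(4t)^\alpha$ to $\Pb(|e(X)-3|\leq t)$. For neighboring $\sigma$, the Kullback--Leibler divergence between the samples is at most $n\rho^{(2+\alpha)h+d}$. This is at most $1/2$ for $q=\lceil(2n)^{1/((2+\alpha)h+d)}\rceil$. Lemma~\ref{lem:sep}(i) and \eqref{eq:assouad} give the lower bound $c\rho^{(1+\alpha)h}$.

\textbf{Step 4: nearest neighbors.} Use the family of Step~1 with $q=\lceil(8n/k)^{1/d}\rceil$. Let $\hat F_x^{k}$ be the KNN forecast, that is, the empirical distribution of the responses of the $k$ nearest neighbors of $x$. All distributions involved are supported in $[-1,32]$. So at $x\in B$, whether or not the method rejects, its loss is at least
\[
\min\{1,\Div(\hat F_x^k,F_x^*)\}\geq\Div(\hat F_x^k,F_x^*)/33 .
\]
Every conditional distribution function equals $1/2$ on $[1,3]$. For $z\in[1,3]$, the variable $k\hat F_x^k(z)$ is thus $\mathrm{Bin}(k,1/2)$, and $\E[\Div(\hat F_x^k,F_x^*)]\geq1/(2k)$.

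Next let $x\in B_i$, and let $\sigma,\sigma'$ differ only in coordinate $i$. Couple the two samples so that they share all covariates, and all responses outside $B_i$. By Markov's inequality, with probability at least $1/2$ the set $B_i$ contains at most $k/4$ labeled points. On this event the two forecasts at $x$ differ by at most $1/4$ in supremum norm. The two targets differ by $1/2$ on a set of length at least $\rho^h/2$. Hence the two divergences sum to at least $\rho^h/64$. Averaging over $\sigma$ and integrating over $B$, we obtain the lower bound
\[
c\max\{k^{-1},(k/n)^{h/d}\}\geq c\,n^{-h/(h+d)} .
\]

\textbf{Step 5: the averaged bounds.} Build the families of Steps~1, 2 and~4 with $\alpha=1$ and with the weights corresponding to the rejection rate $1/2$. Then $G$ does not depend on $\sigma$ and has a density bounded by $4$. For every $\eps\leq1/2$ we have $\lambda_\eps\geq3$, so $e\leq\lambda_\eps-1$ on $B$. The lower bounds on the average over $\sigma$ obtained in those steps therefore hold for all $\eps\leq1/2$, with a common constant. Integrating over $\eps$ completes the proof.
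\end{proof}

\end{document}
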